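\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\def\dd{\mathinner{.\,.}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ctO}{\widetilde{\mathcal{O}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\title{Maximal Palindromes in MPC: A Short Proof by Reflections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The \emph{maximal palindromes} problem asks for the longest palindrome around every center of a string of length $n$. Pissis [arXiv 2025] solved it in the \emph{Massively Parallel Computation} (MPC) model, for any $\epsilon\in(0,0.5]$ and letters that fit in a machine word. His algorithm takes $\cO(1)$ rounds, $\cO(n)$ total time and memory, and $\cO(n^{1-\epsilon})$ memory per machine, and it is correct with high probability. The proof analyzes the periods of overlapping palindromes and replicates data to balance the communication.

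We give a simpler proof of the same theorem, in which neither step is needed. The periodicity analysis is replaced by one lemma on three nearby centers, proved by following a closed walk of six reflections. Replication is avoided by a fixed data layout in which every query loads the machines evenly. The resulting algorithm has nine rounds. Its only subroutines are Manacher's algorithm and a rolling hash, both run locally.
\end{abstract}

\section{Introduction}\label{sec:intro}

In the \emph{maximal palindromes} problem, the input is a string $S$ of length $n$, and the output is the longest palindrome around each of the $2n-1$ centers of $S$. This output describes every palindromic substring of $S$, and so it also solves the \emph{longest palindromic substring} (LPS) problem. Sequentially, linear time is achieved by Manacher's algorithm~\cite{Man75,ABG95}, or by one longest common prefix (LCP) query per center~\cite{Gus97}. Apostolico, Breslauer, and Galil~\cite{ABG95} studied the problem on the PRAM, and Charalampopoulos, Pissis, and Radoszewski~\cite{CPR22} solved LPS in sublinear time for packed strings over small alphabets.

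Our setting is the \emph{Massively Parallel Computation} (MPC) model~\cite{KSV10,GSZ11}. There are $\cO(n^{\epsilon})$ machines with $\cO(n^{1-\epsilon})$ words of memory each. At the start, the letters of $S$, tagged with their positions, are spread over the machines. In a round, every machine computes locally and then sends and receives $\cO(n^{1-\epsilon})$ words. The output is left distributed over the machines. The \emph{total time} is the sum of all local running times in the word RAM model, where a word can hold a letter or a position. We assume $\epsilon\in(0,0.5]$, so a machine can exchange a word with every other machine in one round.

\paragraph{State of the Art.}
For $\epsilon\in(0,0.5]$, Gilbert, Hajiaghayi, Saleh, and Seddighin~\cite{GHSS23} solved LPS with high probability (w.h.p.) in $\cO(1)$ rounds and $\ctO(n)$ total memory. In the same range, Pissis~\cite[Theorem~3.6]{Pis25} computed all maximal palindromes w.h.p.\ in $\cO(1)$ rounds and $\cO(n)$ total time and memory. His proof has two parts. The first shows that the long palindromes centered in one block have central parts with a common period, and reduces the block to three LCP queries by a case analysis of where this period ends. The second answers the queries with fingerprints. Many queries may need the data of a single machine, so this data is split, replicated, and rerouted according to demand.

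Charalampopoulos, Gorbachev, Kociumaka, and Pissis~\cite[Theorem~1.6]{CGKP26} recently obtained $\cO(1)$ rounds and $\cO(n)$ total memory deterministically and for every constant $\epsilon\in(0,1)$; that statement does not bound the total time. They keep the reduction of~\cite{Pis25} and answer its queries by sparse suffix sorting. Their toolbox includes synchronizing sets, sorting, prefix sums, and a general routing primitive based on replication. Their paper also has a section on simple randomized algorithms for palindromes and pattern matching.\footnote{This is Section~8 of~\cite{CGKP26}. We did not have access to its text, so our comparisons do not extend to its details.}

\paragraph{Our Contributions and Paper Organization.}
We reprove the theorem of Pissis, with all its bounds and for all $\epsilon\in(0,0.5]$; as there, the output is correct w.h.p. We keep his outline: run Manacher's algorithm around each block, ask three queries per block, and answer a query by comparing first fingerprints and then letters. Both parts of the proof become simpler.
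\begin{itemize}
\item \emph{No periodicity.} The first and the last long palindrome of a block determine all the other long ones, with at most one exception. This follows from a closed walk of six reflections (Lemma~\ref{lem:three}). Periods appear neither in the algorithm nor in its analysis.
\item \emph{No replication on demand.} We store the fingerprints by block and the letters by residue class, which exchanges the two layouts of~\cite{Pis25}. Each query then needs only a small share of its data from any one machine, and requests are answered directly. No sorting, prefix sums, or routing procedure is used.
\end{itemize}
Section~\ref{sec:prel} fixes the notation and recalls the two sequential tools. Section~\ref{sec:algo} contains the proof, and Section~\ref{sec:con} has some closing comments.

\section{Basics}\label{sec:prel}

\paragraph{Strings.}
Let $S=S[0]\cdots S[n-1]$ be a string over $\Sigma=[0,\sigma)$. To treat even and odd lengths together, we insert separators in the usual way, and we pad both ends. Let $N:=2n+1$ and, for every integer $i$, let
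\[
T[i]:=\begin{cases}
S[(i-1)/2] & \text{if $i\in[0,N)$ is odd},\\
\sigma & \text{if $i\in[0,N)$ is even},\\
\sigma+1 & \text{if $i<0$},\\
\sigma+2 & \text{if $i\ge N$}.
\end{cases}
\]
We write $T[i\dd j]$ for the \emph{fragment} $T[i]\cdots T[j]$.

\paragraph{Radius Queries.}
A \emph{center} is an integer $c\in[0,N)$. Its \emph{radius} is the distance to the first mismatch:
\[
\rho(c):=\min\{k\ge1 : T[c-k]\ne T[c+k]\}.
\]
Because of the padding, the palindrome $T[c-\rho(c)+1\dd c+\rho(c)-1]$ lies within $[0,N)$. It begins and ends with a separator, and deleting its separators leaves the maximal palindrome of $S$ around $(c-1)/2$, of length $\rho(c)-1$. Our task is thus to compute all radii. A \emph{radius query} asks for $\rho(c)$, for one given center $c$.

\begin{fact}[Manacher's algorithm~\cite{Man75,ABG95}]\label{fct:manacher}
Given a string $W$, the longest palindrome of $W$ centered at each of its positions can be computed sequentially in $\cO(|W|)$ total time and space.
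\end{fact}

\paragraph{Karp-Rabin Fingerprints.}
Let $\kappa\ge1$ be any constant. As in~\cite{Pis25}, we work modulo a fixed prime that fits in $\cO(1)$ words; we take a prime $q\ge\max(\sigma+3,N^{\kappa+2})$. For a uniformly random $x\in[0,q)$, the \emph{fingerprint} of a string $U$ over $[0,q)$ is $\phi(U):=\sum_i U[i]\,x^i \bmod q$.

\begin{fact}[\cite{KR87}]\label{fct:KR}
Two fixed distinct strings of length $b$ have equal fingerprints with probability less than $b/q$. The fingerprints of all length-$b$ fragments of a string $W$ can be computed in $\cO(|W|)$ time.
\end{fact}
\begin{proof}
A nonzero polynomial of degree less than $b$ has fewer than $b$ roots modulo $q$. For the second claim, scan $W$ from right to left, using $\phi(\alpha U)\equiv\alpha+x\,\phi(U\beta)-\beta x^{b}\pmod q$ for letters $\alpha,\beta$ and $|U|=b-1$.
\end{proof}

\section{The Algorithm}\label{sec:algo}

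Let $b:=\lceil N^{1-\epsilon}\rceil$ and $m:=\lceil N/b\rceil$. Then $mb\le 2N$ and, as $\epsilon\le0.5$, also $m\le\lceil N^\epsilon\rceil\le b$. For $t\in[0,m)$, we define the \emph{block} $B_t:=[tb,(t+1)b)\cap[0,N)$ and its \emph{window} $W_t:=T[(t-1)b\dd(t+2)b-1]$. The window contains $T[c-b\dd c+b]$ for every $c\in B_t$.

\paragraph{Combinatorial Insights.}
The \emph{reflection} in a center $z$ moves position $i$ to $2z-i$. By the definition of the radius, this move keeps the letter if $|i-z|<\rho(z)$, and changes the letter if $|i-z|=\rho(z)$. This is all that we need to know about palindromes.

\begin{lemma}\label{lem:three}
Let $a<c<e$ be centers whose radii all exceed $e-a$. Let $\ell:=a-\rho(a)$ and $r:=e+\rho(e)$. Then the minimum of the three numbers $\rho(c)$, $c-\ell$, and $r-c$ is attained at least twice.
\end{lemma}

\begin{proof}
Shift the positions so that $c=0$, $a=-u$, and $e=v$, and let $w:=u+v$. The three numbers are $\rho(c)$, $\rho(a)+u$, and $\rho(e)+v$. Let $k$ be their minimum, so $k>w$. Starting from $-k$ and reflecting in $a,e,c,a,e,c$, we obtain the closed walk
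\[
-k\ \xrightarrow{\;a\;}\ k-2u\ \xrightarrow{\;e\;}\ 2w-k\ \xrightarrow{\;c\;}\ k-2w\ \xrightarrow{\;a\;}\ 2v-k\ \xrightarrow{\;e\;}\ k\ \xrightarrow{\;c\;}\ -k.
\]
Each center is used in two steps. Since $u,v>0$ and $k>w$, its distances to the two reflected positions satisfy
\[
\begin{array}{lrcccl}
\text{center $a$, steps 4 and 1:}\quad & |k-v-w| & < & k-u & \le & \rho(a),\\[2pt]
\text{center $e$, steps 2 and 5:}\quad & |k-u-w| & < & k-v & \le & \rho(e),\\[2pt]
\text{center $c$, steps 3 and 6:}\quad & |k-2w|  & < & k   & \le & \rho(c).
\end{array}
\]
Hence steps 2, 3, and 4 keep the letter, and each of the steps 1, 5, and 6 changes it exactly when the last inequality of its row is an equality. The number of changes is therefore the number of times the minimum is attained. A closed walk cannot change its letter exactly once.
\end{proof}

\begin{lemma}\label{lem:block}
Given $W_t$, the radii of all centers in $B_t$ can be computed in $\cO(b)$ time and space with at most three radius queries, asked in two batches.
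\end{lemma}

\begin{proof}
Call $c\in B_t$ \emph{long} if $\rho(c)>b$. Applying Fact~\ref{fct:manacher} to $W_t$ identifies the long centers and gives the radii of all other centers of $B_t$. If there are long centers, query the first one, $a$, and the last one, $e$, and let $\ell:=a-\rho(a)$ and $r:=e+\rho(e)$. As $e-a<b$, Lemma~\ref{lem:three} applies to every long center $c$ with $a<c<e$, and gives
\[
\rho(c)=\min(c-\ell,\;r-c)\qquad\text{unless } c=(\ell+r)/2.
\]
If $(\ell+r)/2$ is such a center, query it in the second batch.
\end{proof}

\begin{remark}
A formula of this shape, with $\ell$ and $r$ marking the ends of a periodic fragment and with one exceptional center, goes back to~\cite{ABG95} and is also used in~\cite{CPR22,Pis25}. Here $\ell$ and $r$ are read off two palindromes, so there is no period to establish or to extend. That the walk closes is an instance of the classical fact that three point reflections compose to a point reflection.
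\end{remark}

\paragraph{The Algorithm.}
We use $m$ machines, and machine $t$ applies Lemma~\ref{lem:block} to $B_t$. It remains to answer a batch of at most two radius queries per machine. For $i\in[0,N)$, let
\[
L_i:=T[i-1]\,T[i-2]\cdots T[i-b]\qquad\text{and}\qquad R_i:=T[i+1]\,T[i+2]\cdots T[i+b]
\]
be the two strings of length $b$ read outwards from $i$. Machine $t$ stores:
\begin{itemize}
\item the window $W_t$, and the fingerprints $\phi(L_i)$ and $\phi(R_i)$ for all $i\in B_t$;
\item its \emph{stripe}, the array of the at most $b$ letters $T[i]$ with $i\in[0,N)$ and $i\equiv t\pmod m$.
\end{itemize}
One round sets this up. Machine $0$ draws $x$ and sends it to all machines. Each letter of $S$ is sent, with its position, to the at most four machines whose window or stripe contains it. Separators and padding are known from their positions. Machine $t$ then gets its fingerprints by applying Fact~\ref{fct:KR} to $W_t$ and to its reverse. Every machine uses $\cO(b)$ time, memory, and communication.

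A machine that needs $\rho(c)$ performs two exchanges, of two rounds each.
\begin{enumerate}
\item It sends $c$ to all machines. Each replies with those of the fingerprints $\phi(L_{c-jb})$ and $\phi(R_{c+jb})$, $j\ge0$, that it stores. The asking machine finds the least $j\ge0$ with $c\pm jb\in[0,N)$ and $\phi(L_{c-jb})\ne\phi(R_{c+jb})$. (If there is none, it gives an arbitrary answer.)
\item It sends $(c,j)$ to all machines. Each replies with the letters of $L_{c-jb}$ and $R_{c+jb}$ that lie in its stripe. The asking machine assembles the two strings, finds the least $h\in[1,b]$ with $T[c-jb-h]\ne T[c+jb+h]$, and answers $jb+h$.
\end{enumerate}

\emph{Cost.} A block contains at most one position of the form $c-jb$ and at most one of the form $c+jb$. A stripe contains at most $\lceil b/m\rceil$ out of any $b$ consecutive positions. So, whatever the query, each reply has $\cO(1+b/m)$ words, and it is read from the arrays in $\cO(1+b/m)$ time. In a batch, every machine sends and receives $\cO(m)$ requests and $\cO(m)$ replies. Its time, memory, and communication are thus $\cO(m+b)=\cO(b)=\cO(n^{1-\epsilon})$. The setup and the two batches take $1+4+4=9$ rounds, and $\cO(mb)=\cO(n)$ time and memory in total.

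\emph{Correctness.} For a center $c$, let $j_c$ be the integer with $j_cb<\rho(c)\le(j_c+1)b$; note that $c\pm j_cb\in[0,N)$. The strings $L_{c-jb}$ and $R_{c+jb}$ are equal for $0\le j<j_c$ and distinct for $j=j_c$. Unless this last pair has equal fingerprints, the first exchange finds $j_c$ and the second finds $\rho(c)$. There is one such pair for each center, and it does not depend on $x$. By Fact~\ref{fct:KR} and a union bound, with probability at least $1-Nb/q\ge1-n^{-\kappa}$, none of these $N$ pairs has equal fingerprints. Then every possible query is answered correctly, and Lemma~\ref{lem:block} yields all radii. This proves the theorem.

\begin{theorem}[first proved in~\cite{Pis25}]\label{the:main}
Let $\epsilon\in(0,0.5]$, and let $S$ be a string of length $n$ whose letters fit in a machine word. A randomized MPC algorithm finds all maximal palindromes of $S$ in nine rounds, using $\cO(n^{1-\epsilon})$ memory per machine and $\cO(n)$ total time and memory. These bounds hold in every run, and the output is correct with probability at least $1-n^{-\kappa}$, for any prescribed constant $\kappa\ge1$.
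\end{theorem}

For LPS, one more round suffices: every machine reports the center and length of its longest palindrome to machine $0$.

\begin{remark}
Storing data by residue class is a folklore device, called modular decomposition in~\cite{Pis25} and also used in~\cite{GHSS23}. In~\cite{Pis25}, it is applied to the fingerprints, and the letters are fetched from the blocks. All the data for one query then lies on $\cO(1)$ machines, which is why replication is needed there.
\end{remark}

\section{Concluding Remarks}\label{sec:con}

Randomness and the assumption $\epsilon\le0.5$ were used only to answer the queries. Lemma~\ref{lem:block} is deterministic and holds for every block length $b$, and a radius query amounts to one LCP query between a suffix of $S$ and a suffix of its reverse~\cite{Gus97}. The lemma can therefore also take the place of the periodicity-based reduction in the Adaptive MPC algorithm of~\cite[Corollary~3.7]{Pis25} and in the deterministic algorithm of~\cite{CGKP26}; we do not simplify the way those algorithms answer LCP queries. We leave one question:
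\begin{itemize}
\item Is there a comparably short \emph{deterministic} algorithm with $\cO(1)$ rounds and $\cO(n)$ total time, even for $\epsilon\le0.5$?
\end{itemize}

\begin{thebibliography}{CGKP26}

\bibitem[ABG95]{ABG95}
Alberto Apostolico, Dany Breslauer, and Zvi Galil.
Parallel detection of all palindromes in a string.
\emph{Theoretical Computer Science}, 141(1--2):163--173, 1995.

\bibitem[CGKP26]{CGKP26}
Panagiotis Charalampopoulos, Egor Gorbachev, Tomasz Kociumaka, and Solon~P. Pissis.
Stringology in MPC: Suffix array and applications in $\cO(1)$ rounds.
arXiv:2612.36423, 2026.

\bibitem[CPR22]{CPR22}
Panagiotis Charalampopoulos, Solon~P. Pissis, and Jakub Radoszewski.
Longest palindromic substring in sublinear time.
In \emph{CPM 2022}, volume 223 of \emph{LIPIcs}, pages 20:1--20:9, 2022.

\bibitem[GHSS23]{GHSS23}
Jacob Gilbert, MohammadTaghi Hajiaghayi, Hamed Saleh, and Saeed Seddighin.
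Location-sensitive string problems in MPC.
In \emph{SPAA 2023}, pages 101--111, 2023.

\bibitem[GSZ11]{GSZ11}
Michael~T. Goodrich, Nodari Sitchinava, and Qin Zhang.
Sorting, searching, and simulation in the MapReduce framework.
In \emph{ISAAC 2011}, volume 7074 of \emph{LNCS}, pages 374--383, 2011.

\bibitem[Gus97]{Gus97}
Dan Gusfield.
\emph{Algorithms on Strings, Trees, and Sequences}.
Cambridge University Press, 1997.

\bibitem[KR87]{KR87}
Richard~M. Karp and Michael~O. Rabin.
Efficient randomized pattern-matching algorithms.
\emph{IBM Journal of Research and Development}, 31(2):249--260, 1987.

\bibitem[KSV10]{KSV10}
Howard~J. Karloff, Siddharth Suri, and Sergei Vassilvitskii.
A model of computation for MapReduce.
In \emph{SODA 2010}, pages 938--948, 2010.

\bibitem[Man75]{Man75}
Glenn~K. Manacher.
A new linear-time ``on-line'' algorithm for finding the smallest initial palindrome of a string.
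\emph{Journal of the ACM}, 22(3):346--351, 1975.

\bibitem[Pis25]{Pis25}
Solon~P. Pissis.
Maximal palindromes in MPC: Simple and optimal.
arXiv:2511.13014, 2025.

\end{thebibliography}
\end{document}
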